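# A Staircase Law for the Subspace Incoherence of Prime-Length Zadoff–Chu Sequences over Long Multipath Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recovery guarantees for block sparse cell search depend on the mutual subspace incoherence $\mu$ of the spaces spanned by $L$ consecutive shifts of each synchronization sequence. We study how small $\mu$ can be for $C$ Zadoff–Chu sequences of prime length $N$. We prove that $\mu$ is at least the norm of a contiguous $\lceil CL/N\rceil\times L$ submatrix of the unitary Fourier matrix. When $\sqrt N\ll L\ll N$, explicit roots attain this bound up to factors $1+o(1)$ in $\mu$ and in $C$. In this range the optimum is a staircase: if $CL/N$ tends to a non-integer $\kappa$, the least value of $\mu^2$ is $(\lceil\kappa\rceil+o(1))L/N$. We also prove a lower bound for all sequences with $L$ orthonormal shifts, under arbitrary integer time and frequency offsets. It shows that, in the same range, the first step has asymptotically optimal height and length among all such sequences.

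**Keywords**—block sparse recovery, mutual subspace incoherence, Zadoff–Chu sequences, cell search, large sieve

## I. INTRODUCTION

Block sparse recovery seeks the few blocks of a sensing matrix that contribute to an observation. Its simplest guarantees use the mutual subspace incoherence $\mu$, which is the cosine of the smallest angle between the column spaces of two blocks [2], [3].

Rajamohan, Joshi and Kannu [1] extend these guarantees to the generalized multiple measurement vector (GMMV) model and apply them to cell search. There, a block consists of $L$ shifts of a synchronization sequence of length $N$, one for each channel tap. Their noiseless conditions for recovering $K$ base stations by subspace matching pursuit or by relaxed norm minimization have the form

$$K<\tfrac12\left(1+1/\mu\right). \tag{1}$$

The incoherence is evaluated numerically in [1]. We ask how far (1) can be extended by designing the sequences.

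Put $d=N/L$. For unstructured blocks, the Welch bound gives $\mu^2\ge(1-o(1))/d$ when the number of blocks is much larger than $d$. Kronecker products give $d^2$ blocks with $\mu^2=1/d$ for suitable integers $d$ [4]. If $L$ is large enough, arbitrarily many unstructured blocks attain this value [5].

Zadoff–Chu (ZC) sequences [6] are used in LTE for primary synchronization and, at prime lengths, for random access. At a prime length, any two roots have cross-correlation magnitude $N^{-1/2}$ at every lag, which is optimal [7]. Root selection through the coherence of a code matrix is studied in [8]. The correlation magnitudes alone give only $\mu\le L/\sqrt N$. This estimate does not distinguish between roots, and it is vacuous for $L\ge\sqrt N$.

For prime $N$ and $\sqrt N\ll L\ll N$, we obtain asymptotically matching bounds on the best choice of roots (Theorems 2 and 3). About $d$ roots can be used with $\mu^2\approx1/d$, and a fixed fraction more forces $\mu^2$ to double. In contrast, $d$ random roots usually have $\mu$ bounded away from zero. Theorem 1 shows that, when integer time and frequency offsets are arbitrary, no family with orthonormal shifts has asymptotically more than $d$ members at the level $1/d$. To our knowledge, neither the staircase nor this multipath bound has appeared before.

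The proof of Theorem 1 adapts the moment arguments of [9], [10]. The proof of Theorem 3 uses band-limited majorants, as in the large sieve [11], [12]. The choice of roots is suggested by the fractional Talbot effect [13].

*Notation:* We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Hermitian transpose by $\cdot^*$, and the average over $n\in\mathbb Z_N$ by $\mathbb E_n$. For a residue $u$, the symbol $u^{-1}$ is its inverse modulo $N$.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

Let $1\le L<N$ and $d=N/L$, which need not be an integer. Let $S$ be the cyclic shift on $\mathbb C^N$, and let $D=\operatorname{diag}(e(n/N))$. A sequence $s_i$ received with integer delay $\tau$ and integer frequency offset $\nu$ gives the block

$$A_i(\tau,\nu)=D^\nu S^\tau\,[\,s_i\;\;Ss_i\;\cdots\;S^{L-1}s_i\,].$$

We call $s_i$ *admissible* if these columns are orthonormal.

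**Definition 1.** The incoherence of $C\ge2$ admissible sequences is

$$\mu=\max_{i\ne j}\ \max_{\tau,\nu\in\mathbb Z_N}\|A_i(0,0)^*A_j(\tau,\nu)\|.$$

Thus $\mu^2$ is the largest fraction of one base station's received energy that can fall in the detection window of another.

Whenever ZC sequences are discussed, $N$ is an odd prime. The sequence with root $u\in\{1,\dots,N-1\}$ is

$$z_u(n)=N^{-1/2}\,e\!\left(-\frac{un(n+1)}{2N}\right).$$

Our objective is to determine $\mu_*(C)$, the least incoherence of $C$ distinct roots. Lemma 1 shows that the offsets have no effect for these sequences, so the answer also applies to aligned base stations.

## III. BOUNDS ON THE INCOHERENCE

### A. Arbitrary Sequences

**Theorem 1.** For all $1\le L<N$, any $C\ge2$ admissible sequences satisfy

$$\mu^2\ge\max\left\{\frac1d,\ \frac{2C-d-1}{(d+1)(C-1)}\right\}.$$

*Proof:* See Appendix A.

In particular, $\mu^2=1/d$ forces $C\le d+1$, however large $L$ is. This is the familiar bound on the number of mutually unbiased bases, with the dimension replaced by $N/L$.

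### B. Lower Bound for Zadoff–Chu Sequences

**Lemma 1.** The $N$ shifts of $z_u$ are orthonormal. For distinct roots $u,v$, put $t=u^{-1}-v^{-1}$. For all integer offsets, the cross-Gram matrix of their blocks has the same norm as

$$G_t=N^{-1/2}\big[e(t^{-1}ab/N)\big]_{0\le a,b<L}.$$

*Proof:* We have $z_u(n-1)=e(un/N)z_u(n)$. Hence $S^az_u$ equals $D^{ua}z_u$ up to a phase. This proves orthonormality, and it shows that an integer frequency offset acts as a delay.

Put $w=v-u$. Up to a phase depending on $a$ and a phase depending on $b$, the inner product $(S^bz_v)^*S^az_u$ is

$$\mathbb E_n\,e\!\left(\frac{2^{-1}wn^2+(2^{-1}w+ua-vb)n}{N}\right).$$

Completing the square gives a constant of modulus $N^{-1/2}$ times

$$e\big(-(2w)^{-1}(2^{-1}w+ua-vb)^2/N\big).$$

The only term involving both $a$ and $b$ is $uvw^{-1}ab=t^{-1}ab$. The other terms, and translations of the ranges of $a$ and $b$, contribute only row and column phases. ∎

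For $1\le k\le L$, define

$$\lambda_k=\frac1N\Big\|\big[e(ab/N)\big]_{0\le a<k,\ 0\le b<L}\Big\|^2.$$

This is a finite analogue of the largest prolate concentration eigenvalue [14].

**Lemma 2.** Let $1\le k\le L$ and $\sigma=k/d$.

(a) If $P(\xi)=\sum_{m=0}^{k-1}c_me(m\xi)$, then $\int_J|P|^2\le\lambda_k\|c\|^2$ for every interval $J$ of length $1/d$.

(b) We have $\max\{\sigma(1-\sigma^2/3),\,1-1/\sigma\}\le\lambda_k\le\min\{\sigma,1\}$. In particular, $\lambda_k\ge\frac13\min\{\sigma,1\}$.

(c) Suppose that $x\equiv ty\pmod N$, with $x\ge1$, $(k-1)x<L$ and $|y|\le d/k$. Then $\|G_t\|^2\ge2k/(3d)$.

*Proof:* See Appendix B.

**Theorem 2.** For every odd prime $N$, every $L<N$ and every $2\le C<N$,

$$\mu_*(C)^2\ge\lambda_{\lceil C/d\rceil}.$$

*Proof:* Among the $C$ inverses of the roots, two differ modulo $N$ by an integer $t$ with $1\le t\le N/C$. Put $k=\lceil C/d\rceil$. Then $(k-1)t<L$, and rows $0,t,\dots,(k-1)t$ of $G_t$ form a matrix of squared norm $\lambda_k$. ∎

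### C. Asymptotically Optimal Roots

For a prime $q<N$, consider the roots

$$u_i=q\,i^{-1}\bmod N,\qquad i=1,\dots,C. \tag{2}$$

Their inverses form an arithmetic progression. If $C\le q$, each ratio $t/N$ in Lemma 1 lies within $1/N$ of a fraction with denominator $q$. The family therefore imitates chirps of period $q$, although $q$ does not divide $N$.

**Theorem 3.** For every $\delta\in(0,1)$ there is a constant $T$ with the following property. Suppose that $N$ is prime and

$$T\sqrt N\le L\le N/T,\qquad 1\le k\le L,\qquad 2\le C\le(1-\delta)kd.$$

Then, for a suitable prime $q$, the roots (2) satisfy $\mu^2\le(1+\delta)\lambda_k$.

*Proof:* See Appendix C, which also specifies $q$.

**Corollary 1.** Let $N\to\infty$ through primes, with $L/\sqrt N\to\infty$ and $d\to\infty$.

(a) If $C/d$ tends to a non-integer $\kappa>0$, then $d\,\mu_*(C)^2\to\lceil\kappa\rceil$.

(b) If $C/d\to\infty$ and $C/d^2\to0$, then $\mu_*(C)=(1+o(1))\sqrt C/d$.

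(c) There are $(1-o(1))d$ ZC sequences with $\mu^2=(1+o(1))/d$. Every admissible family with $\mu^2=(1+o(1))/d$ has at most $(1+o(1))d$ members.

*Proof:* Lemma 2(b) gives $\lambda_k=(1+o(1))k/d$ when $k=o(d)$. Theorems 2 and 3, with $\delta\to0$ slowly, then give (a), (b) and the first claim of (c). Theorem 1 gives $1/C\ge2/(d+1)-\mu^2$, which proves the second claim. ∎

### D. Remarks on Root Selection

The next result treats random roots and short channels.

**Proposition 1.** Let $N$ be an odd prime, $1\le k\le L<N$ and $C\ge2$.

(a) If $q\ge C$ is prime and $q(L+C)\le N$, the roots (2) satisfy $\mu^2\le(L-1)/N+1/q$.

(b) If $k\le d$, then $C$ independent uniformly random roots satisfy $\mu^2\ge2k/(3d)$ with probability at least $1-32k^2/C^2-C/N$.

(c) If $C\ge2kL\sqrt N+1$, then any $C$ distinct roots satisfy $\mu^2\ge2k/(3d)$.

*Proof:* See Appendix D.

In the range of Corollary 1, take $C\sim d$ and $k=\lfloor C/20\rfloor$ in part (b). With probability above $0.9$, random roots have $\mu^2\ge1/30-o(1)$. Well chosen roots have $\mu^2=O(1/d)$.

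Part (c) shows that Theorem 3 needs some lower bound on $L$. If $2\le L\le N^{1/4}/3$, then $\lfloor d/2\rfloor$ roots already force $\mu^2\ge4/(3d)$.

ZC sequences are not optimal on the high steps of the staircase. Take $N$ sequences whose discrete Fourier transforms are independent random signs. They are admissible, and each cross-Gram matrix (3) below is a matrix Rademacher series with variance parameter $1/d$. By [15], its norm exceeds $x$ with probability at most $2L\exp(-dx^2/2)$. A union bound over fewer than $N^4/2$ matrices gives a family with $\mu^2\le10(\ln N)/d$.

## IV. CONSEQUENCES FOR CELL SEARCH

Theorem 4 of [1] states that noiseless relaxed norm minimization recovers the sparsity pattern under (1), where $\mu$ is the largest incoherence among the sensing matrices. Theorem 2 of [1] uses a weighted average of these incoherences.

Suppose that each sensing matrix contains blocks of $C$ distinct ZC roots in a common frequency bin. By our Theorem 2, neither condition can hold when

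$$K\ge\tfrac12\left(1+\lambda_{\lceil C/d\rceil}^{-1/2}\right).$$

This is true for any number of frames, even if the roots change between frames. It limits these guarantees and does not assert that the algorithms fail.

Conversely, each root supplies $\lfloor d\rfloor$ mutually orthogonal blocks, through shifts by multiples of $L$. In the range of Corollary 1, we obtain $(1-o(1))d^2$ blocks for which (1) holds up to

$$K=\left(\tfrac12-o(1)\right)\sqrt{N/L}.$$

By the Welch bound, no sensing matrix of these dimensions does asymptotically better in (1). With $d\ll C\ll d^2$ roots, the best value is $(1+o(1))N/(2L\sqrt C)$. The condition based on column correlations [1, Theorem 1] is $K<(1+\sqrt N)/(2L)$, which covers no $K\ge1$ in this range.

For a finite example, take the LTE random access length $N=839$, with $L=32$ and $C=q=17$. Proposition 1(a) gives $\mu<0.31$, so (1) holds for $K=2$ with $17\cdot26=442$ blocks. Here the correlation estimate $L/\sqrt N$ exceeds one.

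Our upper bounds do not cover fractional frequency offsets, or two blocks of the same root in different frequency bins. The ZC results also do not cover composite lengths such as 63.

## V. CONCLUSION

For prime lengths and $\sqrt N\ll L\ll N$, we determined the asymptotic tradeoff between the number of ZC roots and their subspace incoherence. It is a staircase, attained by roots whose inverses form an arithmetic progression. Its first step is asymptotically optimal among all admissible sequences under integer offsets. The sharp tradeoff for $L=O(\sqrt N)$ remains open.

## APPENDIX

### A. Lower Bound for Admissible Sequences

Let $f_i(n)=\sum_ms_i(m)e(-mn/N)$, so that $\mathbb E_n|f_i(n)|^2=1$. Let $p_n=(e(an/N))_{0\le a<L}$. Up to column phases, $A_i(0,0)^*A_j(\tau,\nu)$ equals

$$H=\mathbb E_n\,g(n)\,p_np_n^*,\qquad g(n)=\overline{f_i(n)}\,f_j(n-\nu)\,e(-\tau n/N). \tag{3}$$

Define $F(h)=|p_0^*p_h|^2/(LN)$. This is a probability distribution on $\mathbb Z_N$, with $F(0)=1/d$. Expanding the trace gives

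$$\operatorname{tr}HH^*=L\sum_hF(h)\,\mathbb E_n\,g(n)\overline{g(n+h)}. \tag{4}$$

Averaging over $\tau$ leaves only $h=0$. Averaging next over $\nu$ gives $\mathbb E_{\tau,\nu}\operatorname{tr}HH^*=L/d$. Since $\operatorname{tr}HH^*\le L\|H\|^2$, we obtain $\mu^2\ge1/d$.

Now expand $\operatorname{tr}(HH^*)^2$ as a sum over four frequencies. Averaging over $\tau$ leaves the quadruples $(n,\,n+y,\,n+y+h,\,n+h)$. For such a quadruple, the cyclic product of the inner products of the vectors $p$ is $L^2N^2F(y)F(h)$. Averaging over $\nu$ separates the two sequences, so

$$\mathbb E_{\tau,\nu}\operatorname{tr}(HH^*)^2=\frac Ld\,\langle v_i,v_j\rangle_F,$$

where

$$v_i(y,h)=\mathbb E_n\,f_i(n)\overline{f_i(n+y)}f_i(n+y+h)\overline{f_i(n+h)},$$

$$\langle v,v'\rangle_F=\sum_{y,h}F(y)F(h)\,\overline{v(y,h)}\,v'(y,h).$$

We have $\operatorname{tr}(HH^*)^2\le\|H\|^2\operatorname{tr}HH^*$. Hence $\langle v_i,v_j\rangle_F\le\mu^2$ for $i\ne j$. For $i=j$, admissibility gives $\|H\|\le1$, and hence $\langle v_i,v_i\rangle_F\le1$. The mean $v=\frac1C\sum_iv_i$ therefore satisfies

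$$\langle v,v\rangle_F\le\frac{1+(C-1)\mu^2}{C}. \tag{5}$$

For a lower bound, put

$$\rho(h)=v(0,h)=v(h,0)=\frac1C\sum_i\mathbb E_n|f_i(n)|^2|f_i(n+h)|^2.$$

Apply (4) with $i=j$ and $\tau=\nu=0$, where $H$ is the identity. Averaging over $i$ gives $\sum_hF(h)\rho(h)=1$.

Set $z=F(0)\rho(0)$. Keeping only the terms with $y=0$ or $h=0$, and using the Cauchy–Schwarz inequality, we get

$$\langle v,v\rangle_F\ge z^2+\frac2d\sum_{h\ne0}F(h)\rho(h)^2\ge z^2+\frac{2(1-z)^2}{d-1}\ge\frac2{d+1}.$$

The last step minimizes over $z$. Combining this with (5) proves Theorem 1. ∎

### B. Estimates for Fourier Submatrices

For part (a) of Lemma 2, write

$$\int_{\xi_0}^{\xi_0+1/d}|P|^2=\int_0^1\frac1N\sum_{b=0}^{L-1}\left|P\!\left(\xi_0+\frac{b+\theta}{N}\right)\right|^2d\theta.$$

Translating $P$ changes only the phases of its coefficients. The integrand is therefore at most $\lambda_k\|c\|^2$.

Next, for real $\theta$, we claim that

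$$\Big\|[e(\theta ab)]_{0\le a<k,\ 0\le b<L}\Big\|^2\ge kL\left(1-(\theta kL)^2/3\right). \tag{6}$$

Row and column phases allow us to center $a$ and $b$. Their mean squares are then at most $k^2/12$ and $L^2/12$. Test the matrix on constant unit vectors and use $\cos x\ge1-x^2/2$. The norm is at least $\sqrt{kL}\,(1-\pi^2(\theta kL)^2/72)$, which implies (6).

Taking $\theta=1/N$ gives the first lower bound in (b). Taking $\theta=y/N$ and rows $0,x,\dots,(k-1)x$ of $G_t$ gives (c).

The Fejér kernel $\Phi_n(\xi)=\frac1n\big|\sum_{m=0}^{n-1}e(m\xi)\big|^2$ has integral one over a period. It is at most $1/(4n\xi^2)$ for $|\xi|\le1/2$. Hence

$$\int_{-\eta}^{\eta}\Phi_n\ge1-\frac1{2n\eta}. \tag{7}$$

Part (a) and (7), with $n=k$ and $\eta=1/(2d)$, give $\lambda_k\ge1-1/\sigma$.

The upper bounds in (b) follow from the Frobenius norm and from unitarity of the Fourier matrix. For the last claim of (b), use the first lower bound when $\sigma\le3/2$ and the second otherwise. ∎

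### C. Guarantee for the Explicit Roots

Put $\sigma=k/d$ and $B=1+1/\delta$. If $\sigma\ge B$, then $(1+\delta)\lambda_k\ge1$ by Lemma 2(b), so any prime $q<N$ works. We may thus assume $\sigma<B$, which gives

$$\lambda_k\ge\sigma/(3B). \tag{8}$$

Define

$$\varepsilon=\frac{\delta}{8B},\qquad k_0=\frac{27B}{\varepsilon^2},\qquad Y=\left\lfloor\frac{d}{2\varepsilon^2}\right\rfloor,\qquad w=\frac{1+2\varepsilon}{d}.$$

The hypotheses give $d\ge T$ and $d^2\le N/T^2$. Throughout, $T$ is sufficiently large in terms of $\delta$. By the prime number theorem, there is a prime $q$ with

$$(1-4\varepsilon)kd\le q\le(1-2\varepsilon)kd.$$

Fix any such prime. Then $C\le q<N$.

After ordering a pair of roots in (2), we have $t=rq^{-1}$ with $1\le r<q$. By Lemma 1, it suffices to bound $\|G_t\|$. We use the lattice

$$\Lambda=\{(x,y)\in\mathbb Z^2:x\equiv ty\}=\{(x,y)\in\mathbb Z^2:qx\equiv ry\},$$

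where the congruences are modulo $N$. Its determinant is $N$.

*Step 1. Reduction to a lattice sum.* Define

$$\phi(\xi)=\frac1{1-\varepsilon}\int_{-\varepsilon/d}^{(1+\varepsilon)/d}\Phi_{Y+1}(\xi-\zeta)\,d\zeta.$$

This is a non-negative trigonometric polynomial of degree at most $Y$. By (7), $\phi\ge1$ on $[0,1/d]$. Its Fourier coefficients satisfy $|\hat\phi(y)|\le w/(1-\varepsilon)\le2/d$. For every non-negative $1$-periodic function $h$,

$$\int_0^1\phi\,h\le\frac1{1-\varepsilon}\sup_{|J|=w}\int_Jh, \tag{9}$$

where $J$ ranges over intervals.

Let $G'$ consist of at most $X$ consecutive rows of $G_t$. Let $c$ be a unit vector indexed by these rows, extended by zero to $\mathbb Z$, and put $R(x)=\sum_ac_{a+x}\overline{c_a}$. Then

$$\|c^{\mathsf T}G'\|^2\le\mathbb E_b\,\phi(b/N)\Big|\sum_ac_ae(t^{-1}ab/N)\Big|^2=\sum_{(x,y)\in\Lambda}\hat\phi(-y)R(x). \tag{10}$$

Only points in the box $\mathcal Q_X=\{|x|<X,\ |y|\le Y\}$ contribute, and $|R(x)|\le1$.

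*Step 2. Collinear points.* Suppose that every point of $\Lambda\cap\mathcal Q_X$ is an integer multiple of some $(x_0,y_0)\in\Lambda$, with $x_0>0$ and $y_0\ne0$. Then the right side of (10) equals

$$\int_0^1\phi(\xi)\sum_{a=0}^{x_0-1}|P_a(y_0\xi)|^2\,d\xi,\qquad P_a(\xi)=\sum_mc_{a+mx_0}\,e(m\xi).$$

Apply (9) and change variables. Each term becomes $1/|y_0|$ times the integral of $|P_a|^2$ over an interval of length $|y_0|w$. Covering this interval by whole periods gives

$$\|G'\|^2\le\frac{\lceil|y_0|w\rceil}{(1-\varepsilon)|y_0|}. \tag{11}$$

If $x_0\ge X/k$, each $P_a$ has at most $k$ consecutive coefficients. In this case we can instead cut the interval into $|y_0|$ pieces of length $w$. On each piece, apply Lemma 2(a) to a subinterval of length $1/d$. On the remainder, bound $|P_a|^2$ by $k$ times the squared norm of its coefficients. This gives

$$\|G'\|^2\le\frac{\lambda_k+2\varepsilon\sigma}{1-\varepsilon}. \tag{12}$$

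*Step 3. The case $k\le k_0$.* Divide $G_t$ into at most $k$ strips, each with at most $X=\lceil L/k\rceil$ consecutive rows. For $(x,y)\in\Lambda\cap\mathcal Q_X$,

$$q|x|<(1-2\varepsilon)N,\qquad r|y|\le\frac{k_0d^2}{2\varepsilon^2}\le2\varepsilon N.$$

The congruence $qx\equiv ry$ is therefore an equality. Since $\gcd(r,q)=1$, the point $(x,y)$ is a multiple of $(r,q)$.

Apply (11) with $y_0=q$, noting that $qw\le k$. Summing over the strips gives

$$\|G_t\|^2\le\frac{k^2}{(1-\varepsilon)q}\le\frac{\sigma}{(1-\varepsilon)(1-4\varepsilon)}.$$

Since $\sigma\le k_0/T$, Lemma 2(b) gives $\lambda_k\ge(1-\varepsilon)\sigma$. Hence $\|G_t\|^2\le\lambda_k/(1-6\varepsilon)\le(1+\delta)\lambda_k$.

*Step 4. The case $k>k_0$.* Take $X=L$ and $G'=G_t$.

Suppose first that $\Lambda\cap\mathcal Q_L$ contains two linearly independent points. Its convex hull has area at most $4LY$. By Pick's theorem, it contains at most $8LY/N+2\le4/\varepsilon^2+2$ lattice points. Then (10) and (8) give

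$$\|G_t\|^2\le\frac9{\varepsilon^2d}\le\frac{\sigma}{3B}\le\lambda_k.$$

The same bound holds if the box contains only the origin.

Otherwise, all the points are multiples of a shortest non-zero point $(x_0,y_0)$ of $\Lambda\cap\mathcal Q_L$. Both of its coordinates are non-zero, because $L,Y<N$ and $t$ is invertible. We may take $x_0>0$.

If $x_0\ge L/k$, then (12) and (8) give

$$\|G_t\|^2\le\frac{1+6B\varepsilon}{1-\varepsilon}\,\lambda_k\le(1+\delta)\lambda_k.$$

If $x_0<L/k$, then $qx_0<(1-2\varepsilon)N$. Either $qx_0=ry_0$, which forces $|y_0|\ge q\ge d$, or $|qx_0-ry_0|\ge N$, which forces $|y_0|>2\varepsilon N/q$. In both cases, (11) gives

$$\|G_t\|^2\le\frac2d+\frac2{|y_0|}\le\frac4d+\frac q{\varepsilon N}\le\sigma\left(\frac4k+\frac1{\varepsilon T^2}\right)\le\frac\sigma{3B}\le\lambda_k.$$

This proves Theorem 3. ∎

### D. Random Roots and Short Channels

(a) As above, $t=rq^{-1}$ with $1\le r<C$. Suppose that $x\equiv ty$, with $|x|<L$ and $|y|<q$. Then $|qx-ry|<N$, so $qx=ry$. Thus $q$ divides $y$, and $x=y=0$.

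The row frequencies $t^{-1}a/N$ of $G_t$ are therefore $q/N$-separated modulo one. The large sieve [11] states that, for $\Delta$-separated frequencies $\theta_a$, the matrix $[e(\theta_ab)]$ with $0\le b<L$ has squared norm at most $L-1+1/\Delta$. Dividing by $N$ proves the claim.

(b) Let $\mathcal B$ be the set of residues $xy^{-1}$ with $1\le x\le L/k$ and $1\le y\le d/k$. There are at least $N/(4k^2)$ such pairs $(x,y)$. At least half of them are coprime, since $\sum_{p\text{ prime}}p^{-2}<1/2$. Distinct coprime pairs give distinct residues, because $|xy'-x'y|<N$. Hence $|\mathcal B|\ge N/(8k^2)$.

At a cost of $C/N$ in probability, replace the inverses of the roots by independent uniform elements $t_i\in\mathbb Z_N$. The events $t_i-t_j\in\mathcal B$, for $i<j$, are pairwise independent. Their expected number is at least $C^2/(32k^2)$. By Chebyshev's inequality, the probability that none occurs is at most $32k^2/C^2$. Lemma 2(c) completes the proof.

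(c) Let $t_1,\dots,t_C$ be the inverses of the roots. For $a\not\equiv0$, consider the circulant matrix with off-diagonal entries $e(a(m-n)^{-1}/N)$ and zero diagonal. Its eigenvalues are the Kloosterman sums $\sum_{z\ne0}e((az^{-1}+bz)/N)$, which have modulus at most $2\sqrt N$ by Weil's bound [16]. Therefore

$$\Big|\sum_{i\ne j}e\big(a(t_i-t_j)^{-1}/N\big)\Big|\le2C\sqrt N.$$

Put $Z=\lceil d/k\rceil$, and let $\psi(z)$ count the pairs $0\le m,m'<Z$ with $m-m'\equiv z$. The Fourier coefficients of $\psi$ are non-negative and sum to $Z$. The constant coefficient is $Z^2/N$. Since $Z(C-1)\ge2N^{3/2}$,

$$\sum_{i\ne j}\psi\big((t_i-t_j)^{-1}\big)\ge\frac{Z^2}{N}\,C(C-1)-\left(Z-\frac{Z^2}N\right)2C\sqrt N>0.$$

Some difference $t=t_i-t_j$ thus satisfies $ty\equiv1$ with $|y|\le Z-1<d/k$. Lemma 2(c), with $x=1$, proves the claim. ∎
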